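\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Approximate realization of arbitrary flows in Fisher's equation by linear boundary feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\hrule
\begin{abstract}
We study Fisher's equation on $(0,1)$, closed by a Dirichlet feedback which is a linear combination of finitely many Fourier coefficients of the state. The equation is fixed, and only the number and values of the gains may vary. We prove that every smooth flow on a closed manifold occurs, up to an arbitrarily small $C^r$ error and a constant change of time scale, on a locally attracting invariant manifold of positive solutions. If the growth rate is large enough, depending on the flow and the error, and positivity is not required, the feedback can also stabilize zero locally at any prescribed rate. The proof rests on a linear independence theorem for the nonlinear responses of the equation, obtained from their monodromy around the complex poles of a steady state.
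\end{abstract}

\section{Introduction}

Let $\alpha,\beta>0$. The subject of this paper is the closed-loop system
\begin{equation}\label{fisher}
\left\{\begin{array}{ll}
u_t=u_{xx}+\alpha u-\beta u^2, & (x,t)\in(0,1)\times(0,\infty),\\[2pt]
u(0,t)=0,\quad u(1,t)=\int_0^1k(x)u(x,t)\,dx, & t\in(0,\infty),
\end{array}\right.
\end{equation}
in which the feedback is linear and finite dimensional:
\begin{equation}\label{kernel}
k(x)=\sum_{j=1}^Nk_j\sin(\pi jx),\qquad k_j\in\RR .
\end{equation}
Liu, Hu and Munteanu \cite{LHM} gave explicit gains for which the zero solution is locally exponentially stable, however large $\alpha$ is. We ask what else the closed loop can do. Which long-time dynamics can a feedback (\ref{kernel}) create, and which of them can coexist with a stabilized zero solution?

Finite dimensional boundary stabilization of parabolic equations goes back to Triggiani \cite{Tr}. The explicit design in \cite{LHM} comes from Barbu \cite{Ba} and Munteanu \cite{Mu}. Later work includes global stabilization for certain dissipative nonlinearities \cite{KK} and rapid stabilization \cite{XZ}. These works concern convergence to the target equilibrium. Without feedback, every bounded solution of (\ref{fisher}) converges to an equilibrium \cite{Ze,Ma}.

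The closest earlier result is due to Fiedler and Pol\'a\v cik \cite{FP}. They added to a scalar equation on an interval a term $c(x)\mathfrak a(u)$, where $\mathfrak a$ is a weighted average, and obtained complicated dynamics by prescribing jets on center manifolds. The reaction term $f(x,u)$ is chosen for that purpose, together with $c$ and $\mathfrak a$. The nonlinearity is also a design parameter in the realization theorems for scalar equations in higher dimensions \cite{PR,DP}, and the coupling is one in the recent work \cite{SDJ}. Vakulenko \cite{Va} keeps the reaction fixed, but works with systems and chooses the diffusion coefficients and distributed sources. In (\ref{fisher}) nothing inside the interval can be changed. The only freedom is one linear boundary condition, which must provide both the nonlinear terms of the reduced equation and the stability of all the other modes.

We show that this freedom suffices. For all $\alpha,\beta>0$, any smooth flow on a closed manifold is realized, with arbitrarily small error, on a locally attracting manifold of states between $0$ and $\alpha/\beta$ (Theorem \ref{main1}). For $\alpha$ large, depending on the flow and the error, the flow can be realized while zero is locally stabilized at any given rate (Theorem \ref{main2}); here positivity is not asserted. To our knowledge these are the first such theorems for a fixed scalar equation with boundary feedback. They concern the whole class (\ref{kernel}). We do not claim that the gains lie in the subfamily of \cite{LHM}, which has real design parameters.

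The general scheme, a reduction near a degenerate equilibrium, is that of \cite{FP}. The new ingredient is Proposition \ref{indep}. It implies that, when a solution near a suitable steady state is expanded in products of time derivatives of its boundary flux, all the coefficient functions are linearly independent. In Section 2 we use it to design a feedback for the linearized equation with prescribed action on these coefficients. The main theorems are stated and proved in Section 3, and Section 4 gives examples. Proposition \ref{indep} is proved in the Appendix.

\section{Feedback design for the linearized equation}

Replacing $u$ by $(\beta/\alpha)u(x/\sqrt\alpha,t/\alpha)$ turns (\ref{fisher}) into
\begin{equation}\label{scaled}
u_t=u_{xx}+u-u^2\ \text{ in }(0,R),\qquad u(0)=0,\qquad \ell_k(u):=u(R)-\langle k,u\rangle=0,
\end{equation}
where $R=\sqrt\alpha$ and $\langle k,u\rangle=\int_0^Rku\,dx$. The new $k$ is a \emph{sine polynomial}, that is, a real finite combination of the functions $\sin(\pi jx/R)$. All proofs use this normalization. The $H^1$ norm is denoted by $\|\cdot\|_1$.

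For $0<p<1/\sqrt3$, let $u_*$ be the steady state with $u_*(0)=0$ and $u_*'(0)=p$. It satisfies $u_*'^2=p^2-u_*^2+\frac23u_*^3$ and is periodic, with least period $T$. In terms of the Weierstrass function \cite[Ch.~XX]{WW},
\[
u_*(x)=\tfrac12+6\wp(x-x_0),\qquad g_2=\tfrac1{12},\quad g_3=\tfrac{1-6p^2}{216}.
\]
The period lattice is $\Lambda=T\ZZ+iT'\ZZ$ with $T'>0$, and $x_0=-\vartheta+iT'/2$, where $-\vartheta$ is the last minimum point of $u_*$ before $0$. The set of poles is $\mathcal P=x_0+\Lambda$.

Call $p$ \emph{admissible} if $\vartheta/T$ is irrational. Each line through the origin then contains at most one pole. As $p\uparrow1/\sqrt3$, the positive continuous function $\vartheta/T$ tends to $0$, and $u_*$ tends to a solution which increases from $0$ to $1$ on $[0,\infty)$. Hence, for each $R$, there is an admissible $p$ such that
\begin{equation}\label{positive}
u_*'>0\quad\text{and}\quad u_*<1\quad\text{on }[0,R].
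\end{equation}

Put $Q=2u_*-1=12\wp(\cdot-x_0)$ and $L=\partial_x^2-Q$. Let $\varphi(x,s)=\sum_{j\ge0}\varphi_j(x)s^j$ solve
\[
L\varphi=s\varphi,\qquad\varphi(0,s)=0,\quad\varphi_x(0,s)=1 .
\]
Then $L\varphi_0=0$, $L\varphi_{j+1}=\varphi_j$, and $\varphi_j\sim x^{2j+1}/(2j+1)!$ at $0$. If $x\in\CC$ is joined to $0$ by a path of length at most $\lambda$ that keeps a fixed distance from $\mathcal P$, Gronwall's inequality gives
\begin{equation}\label{growth}
|\varphi(x,s)|\le Ce^{\lambda\sqrt{|s|}},\qquad s\in\CC .
\end{equation}
The analogue of $\varphi$ at the zero solution is $\varphi^0(x,s)=\sinh(x\sqrt{s-1})/\sqrt{s-1}$. The closed-loop eigenvalues of the linearizations at $u_*$ and at $0$ are, respectively, the zeros of
\[
\Delta_k(s)=\ell_k(\varphi(\cdot,s)),\qquad\Delta_k^0(s)=\ell_k(\varphi^0(\cdot,s)).
\]

We now parametrize solutions formally by the flux at $x=0$, as is done in flatness-based motion planning \cite{LR}. Let $y_0,y_1,\dots$ be indeterminates, and let $D$ be the derivation with $Dy_j=y_{j+1}$. It represents $\partial_t$. The monomial $m=y_{j_1}\cdots y_{j_d}$ has \emph{degree} $d$ and \emph{weight} $|m|=\sum_i(j_i+1)$. There is a unique formal series $\Psi(x)=\sum_mw_m(x)\,m$ with constant term $w_1=u_*$ such that
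\begin{equation}\label{formal}
D\Psi=\Psi_{xx}+\Psi-\Psi^2,\qquad\Psi(0)=0,\quad\Psi_x(0)=p+y_0 .
\end{equation}
Indeed, for $m\neq1$ the equation expresses $Lw_m$ through coefficients of smaller weight. Each $w_m$ is real on $\RR$ and continues analytically along every path in $\CC\setminus\mathcal P$. Moreover, $w_{y_j}=\varphi_j$.

For $0<\varrho\le\infty$, let $\mathcal M_\varrho$ be the space of germs at $0$ which extend meromorphically to $\{|x|<\varrho\}$, with poles only at points $x_1\in\mathcal P$ and principal parts spanned by $(x-x_1)^{-3}$ and $(x-x_1)^{-1}$. The potential $Q$ is even about each pole, and the indicial exponents are $-3$ and $4$. Thus $\varphi(\cdot,s)$ and all $\varphi_j$ belong to $\mathcal M_\infty$. The other coefficients behave quite differently.

\begin{proposition}\label{indep}
If a finite sum $\sum_{\deg m\ne1}c_mw_m$ belongs to $\mathcal M_\infty$, then all $c_m$ vanish. In particular, the whole family $\{w_m\}$ is linearly independent.
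\end{proposition}

The proof is in the Appendix. The next lemma connects $\mathcal M_\infty$ with the boundary condition at $0$.

\begin{lemma}\label{compat}
Let $p$ be admissible and let $w$ be a finite combination of the $w_m$. If $L^jw(0)=0$ for all $j\ge0$, then $w\in\mathcal M_\infty$.
\end{lemma}

\begin{proof}
The function $w$ is holomorphic on the star-shaped domain $\Omega=\{x:[0,x]\cap\mathcal P=\emptyset\}$. Admissibility gives $\Omega\cup(-\Omega)=\CC$. We use the transformation operator
\[
\mathcal Tf(x)=f(x)+\int_0^x\Big[H\Big(\frac{x+t}2,\frac{x-t}2\Big)-H\Big(\frac{x-t}2,\frac{x+t}2\Big)\Big]f(t)\,dt,
\]
\[
H(a,b)=\frac12\int_0^aQ+\int_0^a\!\!\int_0^bQ(a'+b')H(a',b')\,db'\,da',
\]
which maps $\sinh(x\sqrt s)/\sqrt s$ to $\varphi(x,s)$ \cite[\S1.2]{Mar}. So it maps $x^{2j+1}/(2j+1)!$ to $\varphi_j$. Only the values of $Q$ on $[0,x]$ enter. By successive approximations, the kernel at $(x,\theta x)$ is holomorphic in $x\in\Omega$ and locally bounded, uniformly in $\theta\in[0,1]$. The $j$th power of $\mathcal T-I$ is bounded by $C^j/j!$ on each compact star-shaped subset of $\Omega$. Hence $f=\mathcal T^{-1}w$ is holomorphic on $\Omega$.

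Suppose that the Taylor series of $f$ has a first nonzero even term $cx^{2j}$. Subtracting a combination of $\varphi_0,\dots,\varphi_{j-1}$ from $w$ leaves $cx^{2j}+O(x^{2j+1})$. Then $L^jw(0)=c(2j)!\ne0$, a contradiction. So $f$ is odd, and it extends to an entire function $\sum f_jx^{2j+1}/(2j+1)!$. By (\ref{growth}) and Cauchy's inequality, $|\varphi_j|\le C^{j+1}/(2j)!$ on each compact subset of $\CC\setminus\mathcal P$. Therefore $w=\sum f_j\varphi_j$ converges locally uniformly there, and the conditions on the principal parts pass to the limit.
\end{proof}

\begin{theorem}\label{linear}
Let $p$ be admissible, $n\ge1$, $R>0$, $\rho>0$ and $\Pi=\{\re s\ge-\rho\}$. There is a sine polynomial $k$ such that
\begin{enumerate}
\item[(i)] $\ell_k(w_m)=0$ for every monomial $m\ne y_n$ with $|m|\le n+1$, including $m=1$;
\item[(ii)] the only zero of $\Delta_k$ in $\Pi$ is $s=0$, and it has order $n$.
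\end{enumerate}
There is $R_0=R_0(n,p)$ such that, for $R\ge R_0$, one can also require that
\begin{enumerate}
\item[(iii)] $\Delta^0_{\tilde k}$ has no zero in $\Pi$, for all $\tilde k$ in an $L^2$ neighborhood of $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $s\in\Pi$ put $\mu=\sqrt{s+\rho+1}$ and $\psi(s)=e^{R\mu}/(2\mu)$. Note that $|\im\mu|\le\re\mu$. On $[0,R]$, both $\varphi$ and $\varphi^0$ equal $\sinh(\mu x)/\mu+O(e^{x\re\mu}/|\mu|^2)$. Hence
\[
\mathcal Hk(s)=\langle k,\varphi(\cdot,s)\rangle/\psi(s),\qquad\mathcal H^0k(s)=\langle k,\varphi^0(\cdot,s)\rangle/\psi(s)
\]
define bounded operators $L^2(0,R)\to C_0(\Pi)$, where $C_0$ denotes continuous functions vanishing at infinity. Also, $\Delta_k/\psi$ and $\Delta^0_k/\psi$ tend to $1$ at infinity.

\emph{Step 1: pole placement.} Let $s_1>s_2>\cdots$ be the Dirichlet eigenvalues of $L$. They are the zeros of $\varphi(R,\cdot)$, and these zeros are simple. Fix $l\ge n$ with $s_{l+1}<-\rho$. Green's formula gives
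\[
\langle\varphi(\cdot,s_i),\varphi(\cdot,s)\rangle=-\varphi_x(R,s_i)\frac{\varphi(R,s)}{s-s_i},\qquad\varphi_x(R,s_i)\ne0 .
\]
By partial fractions, some real combination $k^*$ of the first $l$ eigenfunctions has
\[
\Delta_{k^*}(s)=\varphi(R,s)\,\frac{s^n(s+\rho+1)^{l-n}}{(s-s_1)\cdots(s-s_l)} .
\]
Thus $k^*$ satisfies (ii). In the same way there is a real $k^0$ for which $\Delta^0_{k^0}$ has no zero in $\Pi$.

\emph{Step 2: approximation.} Let $E$ be the complex span of the $w_m$ with $|m|\le n+1$ and $\deg m\ne1$. We claim that, for each $e\in E^*$, the pair $(\mathcal Hk^*,e)$ lies in the closure of
\[
\{(\mathcal Hk,\langle k,\cdot\rangle|_E):k\in L^2\}\subset C_0(\Pi)\times E^* .
\]
A functional annihilating this space consists of a finite measure $\nu$ on $\Pi$ and an element $-w\in E$ such that
\[
g(x):=\int_\Pi\frac{\varphi(x,s)}{\psi(s)}\,d\nu(s)=w(x),\qquad0\le x<R .
\]
The factor $e^{-(R-x)\re\mu}$ allows differentiation under the integral, so $L^jg(0)=0$ for all $j$. Lemma \ref{compat} and Proposition \ref{indep} give $w=0$. Then $g=0$, and $\int\mathcal Hk^*d\nu=\langle k^*,g\rangle=0$. The claim follows from the Hahn--Banach theorem.

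\emph{Step 3: approximation at two equilibria.} The spaces $E\cap\mathcal M_\varrho$ are finite dimensional, decrease with $\varrho$, and have intersection $\{0\}$. Choose $R_0$ with $E\cap\mathcal M_{R_0/4}=\{0\}$, and let $R\ge R_0$. We claim that $(\mathcal Hk^*,\mathcal H^0k^0,e)$ is a limit of triples $(\mathcal Hk,\mathcal H^0k,\langle k,\cdot\rangle|_E)$.

An annihilating functional now gives $g+g^0=w$, where $g^0=\int\varphi^0\psi^{-1}d\nu^0$. The function $g^0$ is odd and holomorphic for $|\re x|+|\im x|<R$. We have $|\psi|\ge e^{R|\mu|/\sqrt2}/(2|\mu|)$. So (\ref{growth}), with $\lambda=R/2$, shows that the integral defining $g$ converges locally uniformly on $\{|x|<R/4\}\setminus\mathcal P$. Thus $g,g^0\in\mathcal M_{R/4}$, and $w=0$.

It follows that $g=-g^0$ is odd. Suppose it has a first nonzero term $cx^{2j+1}$, and expand $(\partial_x^2-Q)^{j+2}g$ at $0$. The term without $Q$ vanishes by oddness. Terms with at least two factors $Q$ contain at most $2j$ derivatives and vanish too. In the remaining terms only the odd part $2px+O(x^3)$ of $Q$ contributes, and we obtain
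\[
L^{j+2}g(0)=-2pc\,(2j+1)!\sum_{i=0}^j(2j+2-2i)\ne0 .
\]
This is impossible. Hence $g^0=0$ near $0$, and by analyticity $g=g^0=0$ on $[0,R)$. The claim follows as in Step 2.

\emph{Step 4: correction.} Take $e(w)=w(R)$. Passing to real parts and using the density of sine polynomials, we find sine polynomials $k^{(i)}$ with
\[
\Delta_{k^{(i)}}/\psi\to\Delta_{k^*}/\psi\ \text{ uniformly on }\Pi,\qquad\ell_{k^{(i)}}|_E\to0 .
\]
Cauchy's formula at $s=0$ gives $\ell_{k^{(i)}}(\varphi_j)\to0$ for $j<n$. Since the $w_m$ are independent, there are sine polynomials $\kappa_m$ with
\begin{equation}\label{dual}
\langle\kappa_m,w_{m'}\rangle=\delta_{mm'},\qquad|m|,|m'|\le n+1 .
\end{equation}
Add $\sum_{m\ne y_n}\ell_{k^{(i)}}(w_m)\kappa_m$ to $k^{(i)}$. This correction tends to zero, and it makes (i) hold. In particular $\Delta_{k^{(i)}}$ now vanishes to order at least $n$ at $0$. Outside a small disc about $0$, the function $\Delta_{k^*}/\psi$ is bounded away from zero on $\Pi$. Rouch\'e's theorem gives (ii) for large $i$. If $R\ge R_0$, Step 3 also lets us arrange that $\Delta^0_{k^{(i)}}/\psi\to\Delta^0_{k^0}/\psi$ uniformly. This limit is bounded away from zero, which gives (iii).
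\end{proof}

\section{Realization of flows by the nonlinear equation}

As in \cite{LHM}, we work in the space of compatible data
\[
I_k=\Big\{u\in H^1(0,1):u(0)=0,\ u(1)=\int_0^1ku\,dx\Big\}.
\]
System (\ref{fisher}) defines a local semiflow on $I_k$; see (\ref{lifted}) below.

Let $X$ be a smooth vector field on a closed smooth manifold $M$, let $r\ge1$ be an integer, and let $\delta>0$. We say that $k$ \emph{realizes $X$ with accuracy $(r,\delta)$} if there are a $C^r$ embedding $\iota:M\to I_k$, a constant $c>0$ and a $C^r$ vector field $\tilde X$ on $M$ with the following properties:
\begin{itemize}
\item $\|\tilde X-X\|_{C^r}<\delta$;
\item $\iota(\gamma(ct))$ solves (\ref{fisher}) for every integral curve $\gamma$ of $\tilde X$;
\item $\iota(M)$ is stable, and it attracts exponentially all solutions starting in some neighborhood of it in $I_k$.
\end{itemize}

\begin{theorem}\label{main1}
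Let $\alpha,\beta>0$. For all $M,X,r,\delta$ as above, some feedback (\ref{kernel}) realizes $X$ with accuracy $(r,\delta)$, in such a way that $0<u(x)<\alpha/\beta$ for all $u\in\iota(M)$ and $x\in(0,1]$.
\end{theorem}

\begin{theorem}\label{main2}
For all $M,X,r,\delta$ as above there is $\alpha_0$ with the following property. If $\alpha\ge\alpha_0$, $\beta>0$ and $\rho>0$, then some feedback (\ref{kernel}) realizes $X$ with accuracy $(r,\delta)$ and locally stabilizes zero at rate $\rho$. That is, for some $C>0$ and all sufficiently small $u(\cdot,0)\in I_k$,
\[
\|u(\cdot,t)\|_1\le Ce^{-\rho t}\|u(\cdot,0)\|_1,\qquad t\ge0 .
\]
\end{theorem}

We first realize $X$ by a scalar ordinary differential equation. Call a compact invariant $C^r$ submanifold \emph{$r$-attracting} if the linearized flow is $O(e^{a|t|})$ on its tangent bundle and $O(e^{-\lambda t})$, $t\ge0$, on its normal bundle, with $\lambda>ra\ge0$. Such a manifold is locally exponentially attracting. It also persists: every $C^r$-close vector field has a $C^r$-close $r$-attracting manifold \cite{Fe1,HPS}.

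\begin{lemma}\label{ode}
There are $n\ge1$ and a real polynomial $G=\sum_{|m|\le n}G_mm$ in $n$ variables such that the vector field
\[
Z(Y)=(Y_1,\dots,Y_{n-1},G(Y)),\qquad Y=(Y_0,\dots,Y_{n-1}),
\]
has an $r$-attracting manifold $\Sigma$ with the following property. There is a smooth map $P$ from a neighborhood of $\Sigma$ to $M$ such that $P|_\Sigma$ is a $C^r$ diffeomorphism onto $M$ and
\begin{equation}\label{close}
\|(dP\,Z)\circ(P|_\Sigma)^{-1}-X\|_{C^r}<\delta .
\end{equation}
\end{lemma}

\begin{proof}
Let $l=2\dim M+1$. By Takens' theorem \cite[Theorem 3]{Ta}, the map $(y,Xy,\dots,X^{l-1}y):M\to\RR^l$ is an embedding for generic pairs consisting of a vector field $X$ and a function $y$. After a small smooth perturbation of $X$ we fix such a smooth $y$, and identify $M$ with its image. Extend $X^ly$ to a smooth function $f$ on $\RR^l$. The field $(Y_1,\dots,Y_{l-1},f)$ is tangent to $M$ and equals $X$ there.

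The normal derivative of $f$ is still free. We choose it by the weighted Gramian method \cite{Sl}. Along an orbit in $M$, trivialize the normal bundle $\RR^l/TM$ by the linearized flow. Let $b(t)$ be the class of the last coordinate vector, and put
\[
\Gamma(t)=\int_t^{t+1}e^{-2\lambda(t'-t)}b(t')b(t')^{T}dt' .
\]
A scalar linear equation of order $l$ is controllable through its right-hand side on every interval. So is its normal quotient, and therefore $\Gamma>0$. The formula defines a smooth tensor on $M$, and $\dot\Gamma\ge2\lambda\Gamma-bb^T$. Add to $f$ a function which vanishes on $M$ and has normal derivative $-b^T\Gamma^{-1}$. The normal variational equation becomes $\dot\zeta=-bb^T\Gamma^{-1}\zeta$, whence
\[
\frac d{dt}\,\zeta^T\Gamma^{-1}\zeta\le-2\lambda\,\zeta^T\Gamma^{-1}\zeta .
\]
For large $\lambda$, the manifold $M$ is $r$-attracting. Let $P$ be a tubular projection onto it. By persistence we may replace $f$ by a polynomial and keep (\ref{close}).

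Finally choose $n>l$ larger than the weight of each monomial of $f$, and consider
\[
\Big(1+\theta\frac d{dt}\Big)^{n-l}Y_0^{(l)}=f(Y_0,\dots,Y_0^{(l-1)}),\qquad\theta>0 .
\]
This equation has the required form. The variables $\eta_i=(1+\theta\frac d{dt})^iY_0^{(l)}$, $0\le i<n-l$, satisfy $\theta\dot\eta_i=\eta_{i+1}-\eta_i$, with $\eta_{n-l}=f$. By Fenichel's theorem \cite{Fe2}, for small $\theta$ there is a slow manifold over a large ball of $\RR^l$. Its normal contraction rate is of order $1/\theta$, and its vector field tends in $C^r$ to $(Y_1,\dots,Y_{l-1},f)$. Persistence inside the slow manifold gives $\Sigma$. We extend $P$ so that it does not depend on the new variables.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
Take $n$ and $G$ from Lemma \ref{ode}, an admissible $p$ satisfying (\ref{positive}), and $k$ from Theorem \ref{linear} with $\rho=1$. With $\kappa_m$ as in (\ref{dual}) and $\epsilon>0$ small, set
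\[
k_\epsilon=k+\ell_k(\varphi_n)\sum_{|m|\le n}\epsilon^{n+1-|m|}G_m\kappa_m,\qquad
\Theta(Y,\epsilon)=\sum_{|m|\le n+1}\epsilon^{|m|}\,m(Y,G(Y))\,w_m .
\]
Here $m(Y,G(Y))$ means that $y_j=Y_j$ for $j<n$ and $y_n=G(Y)$. We shall show that $k_\epsilon$ is the desired feedback.

The only monomial of weight at most $n+1$ that contains $y_n$ is $y_n$ itself. By Theorem \ref{linear}(i),
\[
\ell_{k_\epsilon}(\Theta)=\epsilon^{n+1}\ell_k(\varphi_n)\Big(G(Y)-\sum G_mm(Y)\Big)=0 .
\]
So $\Theta$ satisfies both boundary conditions exactly. The terms of weight at most $n+1$ in (\ref{formal}) give
\begin{equation}\label{residual}
\Theta_{xx}+\Theta-\Theta^2=\epsilon\,\partial_Y\Theta\,Z(Y)+O(\epsilon^{n+2}).
\end{equation}
Here and in (\ref{sub})--(\ref{slowfast}), $O(\epsilon^j)$ denotes $\epsilon^j$ times a smooth function whose derivatives are bounded on bounded sets, uniformly for small $\epsilon$.

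We next make the boundary condition homogeneous. Choose a smooth $\chi$ with $\chi(0)=0$, $\chi(R)=1$ and $|\langle k,\chi\rangle|<1$. The operator $J_\epsilon u=u-\langle k_\epsilon,u\rangle\chi$ is invertible and maps the space of compatible data onto $H^1_0(0,R)$. For compatible $u\in H^2$ we have $\langle k_\epsilon,u_{xx}\rangle=\langle k_\epsilon''-k_\epsilon'(R)k_\epsilon,u\rangle$. Thus $v=J_\epsilon u$ satisfies a Dirichlet problem
\begin{equation}\label{lifted}
v_t=v_{xx}+\mathcal G(v,\epsilon),
\end{equation}
where $\mathcal G(\cdot,\epsilon):H^1_0\to L^2$ is a continuous polynomial of degree two that depends smoothly on $\epsilon$. The semilinear theory of \cite{He} applies to this equation.

For $\epsilon=0$, the function $J_0u_*$ is an equilibrium. The linearization $\mathcal A$ there is a bounded perturbation of the Dirichlet Laplacian. It is conjugate by $J_0$ to $L$ with the conditions $w(0)=\ell_k(w)=0$. By Theorem \ref{linear}(ii), its generalized kernel has basis $\Xi=(J_0\varphi_0,\dots,J_0\varphi_{n-1})$, and it is exponentially stable on the spectral complement. Write
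\[
v=J_\epsilon\Theta(Y,\epsilon)+\epsilon^{n+1}V,
\]
with $V\in H^1_0$ in that complement. For small $\epsilon$ this is a change of coordinates on any given bounded open set of $(Y,V)$. To see it, apply the inverse function theorem in the variables $\epsilon^{j+1}Y_j$ and $\epsilon^{n+1}V$, in which the map is smooth up to $\epsilon=0$.

We have $\partial_Y(J_\epsilon\Theta)=(\Xi+O(\epsilon))\operatorname{diag}(\epsilon,\dots,\epsilon^n)$. Substituting in (\ref{lifted}) and using (\ref{residual}), we get
\begin{equation}\label{sub}
(\Xi+O(\epsilon))\operatorname{diag}(\epsilon,\dots,\epsilon^n)\big(\dot Y-\epsilon Z(Y)\big)+\epsilon^{n+1}(\dot V-\mathcal AV)=O(\epsilon^{n+2})
\end{equation}
in $L^2$. Projection on the generalized kernel, and then on its complement, yields
\begin{equation}\label{slowfast}
\dot Y=\epsilon Z(Y)+O(\epsilon^2),\qquad\dot V=\mathcal AV+O(\epsilon).
\end{equation}

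Cut off all terms except $\mathcal AV$ outside a bounded neighborhood of $\Sigma\times\{0\}$. They are then $O(\epsilon)$ in $C^{r+1}$. The center manifold theorem \cite[\S6.1]{He} gives an invariant graph $V=V_\epsilon(Y)$ which attracts exponentially, with asymptotic phase. The function $V_\epsilon$ tends to zero uniformly and is bounded in $C^r$. In the time $\epsilon t$, the vector field on this graph tends to $Z$ in $C^r$ near $\Sigma$. By persistence it has an $r$-attracting manifold $\Sigma_\epsilon$ for which (\ref{close}) still holds. Composing $(P|_{\Sigma_\epsilon})^{-1}$ with $Y\mapsto\Theta(Y,\epsilon)+\epsilon^{n+1}J_\epsilon^{-1}V_\epsilon(Y)$ gives the embedding $\iota$. Hence $k_\epsilon$ realizes $X$ with accuracy $(r,\delta)$.

Solutions in $\iota(M)$ exist for all $t\in\RR$. For them, $v-J_0u_*$ is a bounded solution of the Dirichlet heat equation with a source of size $O(\epsilon)$ in $L^2$. It is therefore $O(\epsilon)$ in $H^{7/4}\subset C^1$, and so is $u-u_*$. Since $u(0)=0$, (\ref{positive}) gives $0<u<1$ on $(0,R]$ for small $\epsilon$.
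\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
The number $n$ of Lemma \ref{ode} depends only on $M,X,r,\delta$. Fix any admissible $p$, and put $\alpha_0=R_0(n,p)^2$. For $\alpha\ge\alpha_0$ take $k$ satisfying all three conclusions of Theorem \ref{linear}, with $\rho/\alpha$ in place of $\rho$. The preceding proof used (\ref{positive}) only for positivity, so $k_\epsilon$ realizes $X$ for small $\epsilon$. Since $k_\epsilon\to k$, conclusion (iii) shows that the linearization of (\ref{lifted}) at zero has its spectrum in $\{\re s<-\rho/\alpha\}$. The principle of linearized stability \cite[Theorem 5.1.1]{He} gives the estimate, after a return to the original variables.
\end{proof}

\section{Examples}

Any behavior that survives $C^1$-small perturbations of $X$ occurs exactly in (\ref{fisher}). For each fixed pair $\alpha,\beta>0$, Theorem \ref{main1} therefore gives the following attractors, all made of positive solutions.
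\begin{enumerate}
\item A Morse--Smale field on the two-torus gives any prescribed finite number of coexisting stable periodic solutions.
\item The suspension of a diffeomorphism with a Smale--Williams solenoid gives a uniformly hyperbolic strange attractor.
\item The geodesic flow of a closed hyperbolic manifold of dimension $d\ge2$ gives an attracting manifold of dimension $2d-1$ carrying an Anosov flow with $d-1$ unstable directions. In particular, no function of $\alpha$ and $\beta$ bounds the dimension of closed-loop attractors.
\end{enumerate}
This holds even when $\alpha<\pi^2$, in which case every nonnegative solution of the uncontrolled equation tends to zero. For large $\alpha$, Theorem \ref{main2} lets each of these examples coexist with a locally stabilized zero solution, without the positivity assertion.

These are existence statements. The attractors are small and their motion is slow. The proof gives no estimate of $N$, of the gains, or of the basins of attraction.

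\section{Appendix}

We prove Proposition \ref{indep}. The source of independence is logarithmic branching at the poles of $u_*$. For traveling waves of Fisher's equation, such branching is known from the Painlev\'e analysis of Ablowitz and Zeppetella \cite{AZ}. Monodromy of higher variational equations is a familiar tool in non-integrability theory \cite{MRS}. Here we combine the branching at all points of the lattice. We begin with an algebraic lemma.

For $a=(a_1,a_2)\in\CC^2$ put
\[
C^0_a(s)=\cosh\big((a_1+a_2s)\sqrt s\big),\qquad S^0_a(s)=\sinh\big((a_1+a_2s)\sqrt s\big)/\sqrt s .
\]

\begin{lemma}\label{span}
The Taylor coefficients in $a$ of $C^0_a(s_1+s_2)S^0_a(s_1)S^0_a(s_2)$ span all symmetric polynomials in $s_1,s_2$.
\end{lemma}

\begin{proof}
Fix $l\ge1$. The coefficient of $a_1^ia_2^j$ with $i+3j=2l$ is a symmetric form of degree $l-1$. Put $s_1=z_1^2$ and $s_2=z_2^2$, where $z_1=\cos(t+\pi/4)$ and $z_2=\sin(t+\pi/4)$. Multiplication by $z_1z_2=\frac12\cos2t$ identifies the space of all such forms with
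\[
\mathcal U=\operatorname{span}\{\cos\nu t:0<\nu\le2l,\ \nu\equiv2\bmod4\}.
\]
Expand the hyperbolic functions into exponentials. Our coefficient becomes a nonzero multiple of the alternating sum of
\[
(z_1+z_2-1)^i(z_1^3+z_2^3-1)^j
\]
over the four sign changes of $(z_1,z_2)$. By symmetry these act as the shifts of $t$ by multiples of $\pi/2$. So the sum is four times the Fourier projection on $\mathcal U$.

With $e=z_1+z_2=\sqrt2\cos t$, we have $z_1^3+z_2^3-1=-\frac12(e-1)^2(e+2)$. Put $J=\lfloor2l/3\rfloor$ and $K=2l-J=\lceil4l/3\rceil$. The products above, for $0\le j\le J$, span the same space as the functions $(e-1)^K\cos jt$, $0\le j\le J$. We must show that this space projects onto $\mathcal U$.

A linear form annihilating the projection is given by a sequence $(c_\nu)_{|\nu|\le2l}$, its values on $e^{i\nu t}$. This sequence is even and supported on $\nu\equiv2\bmod4$. By evenness it annihilates $(\sqrt2\cos t-1)^Ke^{ijt}$ for all $|j|\le J$. This is a linear recurrence whose characteristic roots are $\zeta=e^{i\pi/4}$ and $\zeta^{-1}$, each of multiplicity $K$. Hence
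\[
c_\nu=f(\nu)\zeta^\nu+f(-\nu)\zeta^{-\nu},\qquad|\nu|\le2l,
\]
for a polynomial $f$ of degree less than $K$. The support condition gives $(1+\zeta^{2\nu})c_\nu=0$, that is,
\[
f(\nu)\zeta^{3\nu}+\big(f(\nu)+f(-\nu)\big)\zeta^\nu+f(-\nu)\zeta^{-\nu}=0
\]
at $4l+1$ consecutive integers. The left side satisfies a recurrence of order $3K$. If $K$ is even, it satisfies one of order $3K-1$, because the middle polynomial is even. Now $3K\le4l+2$, with equality only if $K$ is even. So the left side vanishes on all of $\ZZ$. Therefore $f=0$ and $c=0$.
\end{proof}

Write $z=x-x_0$. The Lam\'e equation $w''=(s+12\wp(z))w$ has an odd solution $A(z,s)=z^{-3}+\cdots$ and an even solution $B(z,s)=z^4+\cdots$. They are meromorphic in $z$ and entire in $s$, and $AB'-A'B=7$. The coefficients of $A=z^{-3}(1+d_1z^2+d_2z^4+d_3z^6+\cdots)$ satisfy
\[
-10d_1=s,\qquad-12d_2=sd_1+\tfrac35g_2,\qquad-6d_3=sd_2+\tfrac35g_2d_1+\tfrac37g_3 .
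\]
Writing $A=\sum A_js^j$ and $B=\sum B_js^j$, we thus have
\begin{equation}\label{laurent}
A_0=-\frac{\wp'}2=z^{-3}-\frac{g_2}{20}z+O(z^3),\qquad A_1=-\frac1{10}z^{-1}+\frac{11g_2}{600}z^3+O(z^5).
\end{equation}

\begin{lemma}\label{lame}
(a) There are germs $q(s)$ and $b_\omega(s)$ at $s=0$, with $b_\omega$ additive in $\omega\in\Lambda$, such that
\[
A(\cdot+\omega)=C_\omega A+qS_\omega B,\qquad B(\cdot+\omega)=S_\omega A+C_\omega B,
\]
where $C_\omega=\cosh(b_\omega\sqrt q)$ and $S_\omega=\sinh(b_\omega\sqrt q)/\sqrt q$. Moreover $q(0)=0\ne q'(0)$, and $b_T,b_{iT'}$ are linearly independent modulo $s^2$.

(b) The polynomial $W(s_1,s_2)=\Res_{z=0}A(z,s_1+s_2)A(z,s_1)A(z,s_2)$ equals $-\frac{g_2}{120}s_1s_2$ plus terms of higher degree.
\end{lemma}

\begin{proof}
(a) The translations by $T$ and $iT'$ commute and have determinant one on the solution space. At $s=0$ they fix $A_0$, so they are unipotent. Their logarithms are therefore defined for small $s$. The reflection $z\mapsto-z$ conjugates each translation to its inverse, so the logarithms have the form $A\mapsto c_\omega B$, $B\mapsto b_\omega A$, with $c_\omega(0)=0$. One of $b_T(0),b_{iT'}(0)$ is nonzero, since otherwise $B_0$ would be a nonconstant elliptic function without poles. Commutativity now gives $c_\omega=qb_\omega$ with $q(0)=0$. Extending additively and exponentiating, we get the formulas.

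The solutions $w_\pm=A\pm\sqrt qB$ have multipliers $e^{\pm b_\omega\sqrt q}$. So $w_+w_-=A^2-qB^2$ is elliptic, and (\ref{laurent}) identifies it:
\[
w_+w_-=\tfrac14\wp'^2+s\big(\tfrac1{15}g_2-\tfrac15\wp^2\big)+O(s^2).
\]
Integrate the identity $(w_-\partial_sw_+'-w_-'\partial_sw_+)'=w_+w_-$ from $z$ to $z+\omega$. With $\eta_\omega=-\int\wp$, we have $\int\wp^2=g_2\omega/12$ and $\int\wp'^2=(2g_2\eta_\omega-3g_3\omega)/5$. We obtain
\[
14qb_\omega'+7q'b_\omega=\tfrac1{20}\big(2g_2\eta_\omega-3g_3\omega+g_2\omega s\big)+O(s^2).
\]
This computation is also valid if $q\equiv0$. Since $g_2\ne0$, Legendre's relation shows that the right sides for $\omega=T,iT'$ are independent modulo $s^2$. Modulo $s^2$, the left side depends linearly on $b_\omega$ modulo $s^2$, and its constant term is $7q'(0)b_\omega(0)$. The remaining assertions follow.

(b) We have $(A'^2-(s+12\wp)A^2)'=24A_0A^2$. So $\Res A_0A^2=0$, which means that $W(s,0)=W(0,s)=0$. The coefficient of $s^2$ gives $\Res(2A_0^2A_2+A_0A_1^2)=0$. By (\ref{laurent}), the coefficient of $s_1s_2$ in $W$ is then
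\[
\Res(2A_0^2A_2+3A_0A_1^2)=2\Res A_0A_1^2=-2g_2\big(\tfrac1{2000}+\tfrac{11}{3000}\big)=-\tfrac{g_2}{120}.\qedhere
\]
\end{proof}

Analytic continuation does not preserve the condition at $x=0$, so we pass to the general formal solution. Take indeterminates $\xi_j=D^j\xi$ and $h_j=D^jh$. Let $U=U_1+U_2+\cdots$, with $U_d$ of degree $d$ in these indeterminates, be the formal solution of
\begin{equation}\label{general}
U''=(D+12\wp)U+U^2
\end{equation}
whose Cauchy data at $x=0$ are those of $U_1=A(z,D)\xi+B(z,D)h$. All statements about $U$ are understood coefficientwise. Power series in $D$ act on formal series, since each coefficient of the result is a finite sum.

At the pole $z=\omega$, the coefficient of $A(z-\omega,D)$ in $U_1$ is
\[
\xi_\omega=C_\omega(D)\xi+S_\omega(D)h .
\]
If $W=\sum W_{ij}s_1^is_2^j$, write $W[f]=\sum W_{ij}D^if\,D^jf$. Let $\mathcal V_\omega$ be the derivation which commutes with $D$ and satisfies
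\[
\mathcal V_\omega\xi=-S_\omega(D)W[\xi_\omega],\qquad\mathcal V_\omega h=C_\omega(D)W[\xi_\omega].
\]
By Lemma \ref{lame}(a), the complex span of the $b_\omega$ has a basis $b^{(1)}=1+O(s^2)$, $b^{(2)}=s+O(s^2)$. Define $\xi_a$ and $\mathcal V_a$ by the same formulas, with $a_1b^{(1)}+a_2b^{(2)}$ in place of $b_\omega$. Since $q(0)=0$, each of their coefficients is a polynomial in $a$.

Let $\mathcal K_1$ be the space of all series of degree one. For $d\ge2$, let $\mathcal K_d$ be the span of the Taylor coefficients in $a$ of $\xi_a^d$ and of $\mathcal V_af$, $f\in\mathcal K_{d-1}$. A \emph{test of degree at most $d$} is a linear form on series which is a finite combination of coefficients of monomials of degree at most $d$.

\begin{lemma}\label{kill}
Let $\tau$ be a test of degree at most $d$. Assume that $\tau U=0$, or that $d\ge2$ and $\tau U\in\mathcal M_\infty$. Then $\tau$ vanishes on $\mathcal K_d$.
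\end{lemma}

\begin{proof}
We use induction on $d$. The functions $A_j,B_j$ are linearly independent, because they form two Jordan chains of $L$ over the independent functions $A_0,B_0$. This settles $d=1$. Let $d\ge2$ and $\omega\in\Lambda$.

\emph{Growth at a pole.} On any branch, as $z\to0$ along a ray,
\begin{equation}\label{pole}
U_j(\omega+z)=\big(c_j\xi_\omega^j+o(1)\big)z^{-j-2},\qquad c_j>0 .
\end{equation}
This holds for $j=1$ with $c_1=1$. For $j\ge2$, variation of constants with $A_0,B_0$ shows that $w''-12\wp w=(c+o(1))z^{-j-4}$ implies
\[
w=\Big(\frac c{(j-1)(j+6)}+o(1)\Big)z^{-j-2}.
\]
Apply this to the coefficients of (\ref{general}), by induction on the degree and then on the number of $D$'s. The term $DU_j$ involves only earlier coefficients and is $O(|z|^{-j-2})$, so it is negligible. We get (\ref{pole}) with $(j-1)(j+6)c_j=\sum_{0<i<j}c_ic_{j-i}$. The poles of $\tau U$ have order at most $3<d+2$. Hence $\tau(\xi_\omega^d)=0$.

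\emph{Branching at a pole.} Continue $U$ along a loop from $x=0$ which goes to the pole $z=\omega$, circles it once and returns by the same path. The term $U_1$ is unchanged. In the local coordinate at the pole, variation of constants shows that $U_2$ increases by
\[
\tfrac{2\pi i}7\Big(B(z,D)\Res\big[A(\cdot,D)U_1^2\big]-A(z,D)\Res\big[B(\cdot,D)U_1^2\big]\Big).
\]
The integrands are sums of products of three factors $A$ or $B$. A product with exactly one $B$ is even, and a product with more than one is regular. Only the product of three $A$'s has a residue. In the original coordinate the increment is therefore
\[
\tfrac{2\pi i}7B(z-\omega,D)W[\xi_\omega]=\tfrac{2\pi i}7\mathcal V_\omega U_1 .
\]
The continued series solves (\ref{general}) with new Cauchy data. By uniqueness it equals $\sigma U$, where $\sigma$ is a substitution of the indeterminates that commutes with $D$. We have just shown that
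\[
\sigma=I+\tfrac{2\pi i}7\mathcal V_\omega+(\text{terms raising the degree by at least two}).
\]
The substitution lowers neither the degree nor the number of $D$'s. So $\tau\circ(\sigma-I)$ is a test of degree at most $d-1$. It annihilates $U$, because $\tau U$ is single-valued. By induction, $\tau(\mathcal V_\omega f)=0$ for all $f\in\mathcal K_{d-1}$.

The polynomials $a\mapsto\tau(\xi_a^d)$ and $a\mapsto\tau(\mathcal V_af)$ thus vanish at the points corresponding to $\omega\in\Lambda$. These points are the integer combinations of a basis of $\CC^2$. So the polynomials vanish identically.
\end{proof}

\begin{proof}[Proof of Proposition \ref{indep}]
Give $\xi_j$ the \emph{level} $2j$ and $h_j$ the level $2j+1$, and add levels in products. For each nonzero $f\in\mathcal K_d$, take its part of lowest level and set all $\xi_j=0$ in it. Let $H_d$ be the span of the polynomials so obtained. We claim that $H_d$ contains every monomial of degree $d$ in $h_0,h_1,\dots$. This is clear for $d=1$. Assume it for $d-1$.

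The coefficient of $a_1^ia_2^j$ in $\xi_a^d$ has level at least $i+3j$. The corresponding coefficient of $\mathcal V_a$ raises the level by at least $i+3j+3$. The parts attaining these bounds are found by replacing $b^{(1)},b^{(2)},q,W$ by their leading terms, which are given by Lemma \ref{lame}. After setting $\xi=0$, and up to nonzero constant factors, they are the coefficients of $a_1^ia_2^j$ in
\[
(S^0_a(D)h)^d,\qquad\xi\mapsto-S^0_a(D)\big[(DS^0_a(D)h)^2\big],\qquad h\mapsto C^0_a(D)\big[(DS^0_a(D)h)^2\big].
\]
The image of $\xi$ is odd in $a$ and the image of $h$ is even. For even $i+j$, the leading derivation therefore preserves the ideal generated by the $\xi_j$. It induces a derivation in the $h_j$ alone, which maps $H_{d-1}$ into $H_d$. By Lemma \ref{span}, these derivations span all those that commute with $D$ and have the form
\begin{equation}\label{fields}
h\mapsto h_ih_j,\qquad i,j\ge1 .
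\end{equation}

Represent $h_{j_1}\cdots h_{j_d}$ by the symmetrization of $s_1^{j_1}\cdots s_d^{j_d}$. Applying (\ref{fields}) to $H_{d-1}$, we see that $H_d$ contains the symmetrization of
\[
s_1s_2\,f(s_1,s_2)\,F(s_1+s_2,s_3,\dots,s_d)
\]
for all symmetric polynomials $f$ and $F$. The products $fF$ span an algebra. It contains the symmetric polynomials in $s_1,s_2$, and by subtraction the power sums of $s_3,\dots,s_d$. So it contains every polynomial that is symmetric in each of the two groups of variables. Thus $H_d$ contains every monomial with at least two factors of positive index. Modulo these monomials, the coefficient of $a_1^{d+2j}$ in
\[
(S^0_{(a_1,0)}(D)h)^d=\Big(\sum_{i\ge0}\frac{a_1^{2i+1}}{(2i+1)!}h_i\Big)^d
\]
is a nonzero multiple of $h_0^{d-1}h_j$. This proves the claim.

To return to (\ref{formal}), let $\mathcal R$ be the substitution which commutes with $D$ and is given by
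\[
\xi\mapsto-\tfrac17B(-x_0,D)y_0,\qquad h\mapsto\tfrac17A(-x_0,D)y_0 .
\]
It turns the Cauchy data of $U$ into $(0,y_0)$, so $\mathcal RU=\Psi-u_*$. Give $y_j$ the level $2j+1$. Then $\mathcal R$ strictly raises the level of $\xi_j$. It sends $h_j$ to $-\frac p{84}y_j$ plus terms of higher level, because $A_0(-x_0)=-p/12$. By the claim, for each monomial $m$ of degree $d$ in the $y_j$,
\begin{equation}\label{triangular}
\mathcal R\mathcal K_d\ \text{ contains a series }\ m+(\text{terms of degree $d$ and higher level}).
\end{equation}

Now let $c_1u_*+\sum_{\deg m\ge2}c_mw_m\in\mathcal M_\infty$, and suppose that some $c_m$ with $\deg m\ge2$ is nonzero. Let $d$ be the largest degree that occurs. Let $\tau_0$ be the test taking the value $c_m$ on each monomial of degree at least two, and zero on the others. Then $\tau=\tau_0\circ\mathcal R$ is a test of degree at most $d$. The function $\tau U$ differs from an element of $\mathcal M_\infty$ by $c_1u_*$, so it is meromorphic with poles of order at most three. These are the only properties of $\mathcal M_\infty$ used in the proof of Lemma \ref{kill}. Hence $\tau_0$ vanishes on $\mathcal R\mathcal K_d$.

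Among the monomials of degree $d$ with $c_m\ne0$, choose one of maximal level. Then (\ref{triangular}) gives $c_m=0$, a contradiction. Thus $c_1u_*\in\mathcal M_\infty$. Since $u_*$ has double poles, $c_1=0$. The last assertion of the proposition follows, because the $\varphi_j$ are independent elements of $\mathcal M_\infty$.
\end{proof}

\end{document}
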